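\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DA}{{\mathop{\rm\bf da}}}

\begin{document}
\title{Finalizing All Matches in Sublinearly Many Rounds
when Hospitals Nearly Agree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consider the hospitals/residents problem with $n$ residents and $m$ hospitals,
where the lists of the hospitals are known and those of the residents are
private. Tamaki proposed to collect the private lists in rounds, finalizing
matches on the way. If a resident may submit $k$ entries per round, then
extending lists from the top can take about $m/k$ rounds, even when all hospitals
rank the residents alike. This is no faster than collecting the complete lists.

We show that for a common ranking $O(\sqrt{m/k}\,\log^6(n+m))$ expected rounds
suffice ($k \leq m$), provided that residents may submit entries from anywhere in
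their lists and follow a prescribed randomized rule. The outcome is exactly the
stable matching of the true lists. The quotas and the preferences of the
residents are arbitrary.

More generally, suppose that there is a ranking with respect to which each
resident is inverted, by one hospital or another, with at most $w$ residents. Our
procedure then takes $O(\sqrt{m(k+w)}\,k^{-1}\log^6(n+m))$ expected rounds. Its
outcome is always stable and is resident-optimal with high probability. On the
negative side, finding the resident-optimal matching requires
$\Omega(\min\{w,m\}/(k\log m))$ rounds in the worst case.
\end{abstract}

\section{Introduction}
Participants in large matching markets are rarely willing to submit complete
preference lists, and the deferred acceptance (DA) algorithm of Gale and Shapley
\cite{GS} run on short lists leaves many of them unmatched. Tamaki \cite{Tamaki}
proposed a remedy that keeps the outcome stable. The residents extend their lists
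over several rounds, and a match is finalized once no further extension can undo
it. He studied the complexity of recognizing such matches and described a working
procedure for a small market, in which one side submits complete lists in advance.
He left open whether the approach is applicable to larger markets.

The last round of his procedure asks the remaining residents for complete lists,
which is the very thing a large market needs to avoid. This leads to the question
studied here. \emph{If every round is to be short, how many rounds does it take
to finalize all matches?}

A simple example suggests a discouraging answer. Take $m$ residents and $m$
hospitals of quota 1, with a single preference list on each side, and allow $k$
entries per round. All unmatched residents name the same $k$ hospitals, so only
$k$ matches are finalized in each round. Letting residents skip the hospitals
already filled does not help. We show that this linear behavior can nevertheless
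be avoided, for all preferences of the residents, as long as the hospitals roughly
agree.

Our model is as follows. The central agency knows the quotas and the complete,
strict lists of the hospitals. Each resident knows its own strict list of
acceptable hospitals.

\begin{definition}
\label{def:procedure}
A \emph{$k$-entry procedure} works in rounds. In each round the agency sends a
message to each resident, and then each resident submits at most $k$ entries. An
\emph{entry} is a hospital together with its place, in the true order of the
resident, among the hospitals this resident has submitted so far.
\end{definition}

Thus a submitted list is a sublist of the true list, but need not be a prefix of
it. Residents are assumed to follow the procedure, which may be randomized.

\begin{definition}
\label{def:disagreement}
Number the residents $1,\ldots,n$. Residents $j<r$ are \emph{inverted} with each
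other if some hospital prefers $r$ to $j$. The instance has \emph{disagreement} at
most $w$ if every resident is inverted with at most $w$ others.
\end{definition}

The numbering is given with the instance. The case $w=0$ is that of a common
ranking. In this case the stable matching is unique and is the outcome of serial
dictatorship. Let $m$ be the number of hospitals, $N=n+m$, and $d=\min\{n,m\}$.
The DA algorithm never reads a list beyond its $d$th entry, so
$\lceil d/k\rceil$ rounds always suffice. Our main result is the following.

\begin{theorem}
\label{thm:main}
For $1\leq k\leq d$, there is a randomized polynomial-time $k$-entry procedure
with the following properties on every instance of disagreement at most $w$. It
always outputs a matching that is stable for the true lists. With probability at
least $1-1/N$, this matching is resident-optimal and the number of rounds is
\[
O\!\left(\frac{\sqrt{d\,(k+w)}}{k}\,\log^6 N\right).
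\]
The same bound holds for the expected number of rounds.
\end{theorem}

For a common ranking there is no possibility of error, and highly ranked residents
can leave early.

\begin{corollary}
\label{cor:prefix}
For $w=0$, there is a $k$-entry procedure that never finalizes a wrong match and
finalizes the assignment of each resident $r$ within
$O((1+\sqrt{\min\{r,m\}/k})\log^6N)$ expected rounds.
\end{corollary}

Up to logarithmic factors, $t$ rounds thus reach the first $kt^2$ residents,
whereas extension from the top may reach only $kt$.

Some restriction on the hospitals is unavoidable. We show that the resident-optimal
matching may require $\Omega(\min\{w,m\}/(k\log m))$ rounds
(Theorem~\ref{thm:lower}). Consequently, for $k=1$ and $n$ polynomial in $m$, the
instances of disagreement at most $w$ can all be solved in $m^{1-\Omega(1)}$ rounds
if and only if $w\leq m^{1-\Omega(1)}$.

The procedure has all residents search for their final hospitals at once. They
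repeatedly submit random hospitals that would have improved their assignment in a
trial matching, favoring those for which this has happened often. As a result, few
pairs of the true matching block a typical trial matching. This alone is not
enough, since one such pair can start a chain that changes every match. We
therefore compute the trial matchings with slightly enlarged, fractional quotas.
The enlargement limits the number of hospitals that wrongly appear to be filled,
and small disagreement limits the number that wrongly appear to be vacant. A
moderately long list of apparently vacant hospitals then uncovers a sizable
fraction of the true pairs still missing. The final matching uses the original
quotas.

\subsubsection*{Applications}
Admission systems in which applicants revise a very short application over a
limited number of rounds are in use in Brazil and Inner Mongolia \cite{BH,CPZ}.
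When colleges rank by one examination score, or schools by one lottery,
we have $w=0$. If no hospital moves any resident more than $c$ places from a
common ranking, then $w\leq 4c$. If hospitals add a bonus between $0$ and $\beta$
to a common grade, then $w$ is at most the largest number of residents whose grades
lie within $\beta$ of the grade of one resident.

If the submissions are public, the residents can compute the messages of the agency
themselves. Hence serial dictatorship can be carried out in $O(\sqrt d\log^6N)$
expected rounds, in each of which every agent broadcasts $O(\log N)$ bits.

The result has clear limits. It is asymptotic, and the logarithmic factors are too
large for present markets. It bounds what a resident submits per round, and not the
effort of forming a preference. It makes no claim about incentives. Finally, it
gives nothing when bonuses are as large as the spread of the grades, as in the
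simulations of \cite{Tamaki}. The proof of Theorem~\ref{thm:lower} shows that one
large bonus per resident is already enough to force nearly linearly many rounds
in the worst case.

\subsubsection*{Related work}
B\'o and Hakimov \cite{BH} study iterative forms of DA, and Gutin {\it et al.}
\cite{Gutin} speed DA up by skipping proposals that are sure to fail. Chen,
Pereyra and Zhu \cite{CPZ} consider one application per round under a common
ranking. They show that the mechanism used in practice needs $n$ rounds in the
worst case. To our knowledge, no exact procedure was known to improve on $d/k$
rounds by a polynomial factor, even for $w=0$. For $w=0$ one can also process
$\sqrt n$ residents at a time and finish in $\sqrt n$ rounds, but each of them must
then submit $\sqrt n$ entries in a single round. Our saving over this method lies
in the length of a round and not in the total length of a list.

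When both sides have private lists, finding a stable matching takes quadratic
communication \cite{GNOR}. Ashlagi {\it et al.} \cite{ABKS} avoid this bound under
distributional assumptions. Gonczarowski and Thomas \cite{GT} work, as we do, with
known hospital lists and show that the outcome of DA can be verified with nearly
linear communication. The sublinear-time parallel algorithm of Feder, Megiddo and
Plotkin \cite{FMP} has access to all lists. Rounds with short messages have also
been studied for approximate maximum matching \cite{DNO,MMS}. Our parameter $w$ is
a close relative of the range of a preference profile; see \cite{CR}.

The idea of sampling constraints and raising the weights of the violated ones is
due to Clarkson \cite{Clarkson}. Assadi \cite{Assadi} applied it to approximate
maximum matching, by following the weights of the edges of one fixed optimum, and
Lemma~\ref{lem:defect} has the same pattern. What we add is a bound on the
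submissions of each single resident and a way to pass from an approximate solution
to the exact one. Fractional stable allocations are due to Ba\"{\i}ou and Balinski
\cite{BB}. The lower bound uses many copies of the interrupter phenomenon described
by Kesten \cite{Kesten}; the effect of one applicant on the whole outcome is
studied in depth in \cite{GT}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:lower} proves the
lower bound. Section~\ref{sec:enlarged} compares allocations for enlarged quotas
with the true matching. Section~\ref{sec:procedure} describes and analyzes the
procedure, and Section~\ref{sec:future} lists the questions that remain.

\section{Preliminaries}
\label{sec:prelim}
Let $R=\{1,\ldots,n\}$ be the set of residents and $H$ the set of hospitals, where
$h$ has an integer quota $q_h\geq 1$. We write $q(A)=\sum_{h\in A}q_h$. The strict
orders of $h$ and $r$ are $\succ_h$ and $\succ_r$. A pair $(r,h)$ is
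\emph{acceptable} if $h$ is on the true list of $r$. Being unmatched is worse than
every acceptable hospital.

Let $E$ be a set of acceptable pairs and $p=(p_h)$ a vector of positive capacities.
An \emph{allocation} on $E$ gives a mass $x_{rh}\geq 0$ to each pair, with zero
mass outside $E$, so that each resident has total mass at most 1 and each hospital
$h$ has total mass at most $p_h$. We put
\[
x_r(\succeq h)=\sum_{g\succeq_r h}x_{rg},\qquad
x_h(\succ r)=\sum_{j\succ_h r}x_{jh},\qquad
x_h(\succeq r)=x_h(\succ r)+x_{rh}.
\]
The allocation is \emph{stable on $E$} if every $(r,h)\in E$ satisfies
$x_r(\succeq h)=1$ or $x_h(\succeq r)=p_h$. We regard matchings as allocations with
masses 0 and 1 and with $p=q$, for which this is the usual notion of stability.

Throughout, $\mu$ denotes the resident-optimal stable matching for the true lists
and quotas. We write $\mu(r)$ for the hospital of $r$ and $\mu(h)$ for the set of
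residents of $h$. Its stability will be used in the following form.
\begin{equation}
\label{eq:stable}
\mbox{If $(j,h)$ is acceptable and $\mu_h(\succ j)<q_h$, then
$\mu(j)\succeq_j h$.}
\end{equation}

The next facts are standard \cite{GS,GI}.

\begin{proposition}
\label{prop:standard}
For integer quotas and any $E$, the outcome of the resident-proposing DA algorithm
on $E$ does not depend on the order of proposals. It is stable on $E$, and each
resident likes it at least as much as any matching stable on $E$. All matchings
stable on $E$ give any fixed hospital the same number of residents.
\end{proposition}

Suppose that all $p_h$ are multiples of $1/Q$ for an integer $Q$. Split each
resident into $Q$ copies of mass $1/Q$, placed consecutively in the list of each
hospital, and run DA on $E$ with quotas $Qp_h$. We denote the resulting allocation
by $\DA(E,p)$. It is stable on $E$. Indeed, if $(r,h)\in E$ and
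$x_r(\succeq h)<1$, then $h$ has rejected a copy of $r$ and is filled with better
copies. Computing $\DA(E,p)$ requires only the order of each resident on its own
pairs in $E$.

Let $E^{<r}$ consist of the pairs of $E$ that involve residents $1,\ldots,r-1$.
These residents nearly determine what is available to $r$.

\begin{proposition}
\label{prop:prefix}
Let $x=\DA(E,p)$ and $x'=\DA(E^{<r},p)$. If the disagreement is at most $w$, then
$x'_h(\succ r)\leq x_h(\succ r)$ for every $h$, and
\[
\sum_{h\in H}\bigl(x_h(\succ r)-x'_h(\succ r)\bigr)\leq w.
\]
\end{proposition}
\begin{proof}
We may obtain $x$ by first computing $x'$ and then letting the other residents
start. At any time, the mass that $h$ holds above $r$ is the smaller of $p_h$ and
the mass that has proposed to $h$ from above $r$. This gives the first claim.

For the second, consider the contribution of a resident $j\neq r$ to
$\sum_h x_h(\succ r)$. If $j>r$ is not inverted with $r$, it contributes nothing.
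If $j<r$ is not inverted with $r$, it contributes all of its matched mass. This
mass is no larger in $x$ than in $x'$, since a copy that has exhausted its list
stays unmatched. The contribution of each of the at most $w$ remaining residents
grows by at most 1.
\qed
\end{proof}

\section{Hardness for large disagreement}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $s\geq 1$, $w\geq 2s$ and $m\geq 2s+1$. There are lists of $m$ hospitals of
quota 1 over $2s+1$ residents, with disagreement at most $w$, for which the
following holds. If a $k$-entry procedure outputs $\mu$ within $t$ rounds with
probability at least $1/2$ for all complete lists of the residents, then
$t\geq (s-1)/(k\log_2(m^2+1))$.
\end{theorem}
\begin{proof}
The residents are $a_1,\ldots,a_s,z,b_1,\ldots,b_s$, numbered in this order. The
hospitals include $h_0$ and $g_j,g'_j$ for $1\leq j\leq s$. Every hospital ranks
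the residents in the given order, except that $g'_j$ moves $b_j$ to the top. There
are $2s+1$ residents, so the disagreement is at most $2s$.

The list of $a_j$ starts with $g'_j,g_j$ and that of $b_j$ starts with $g_j,g'_j$.
For a set $S\subseteq\{1,\ldots,s\}$, the list of $z$ starts with the hospitals
$g_j$, $j\in S$, followed by $h_0$. Only the list of $z$ depends on $S$.

Run DA with $z$ proposing last. When $z$ proposes to $g_j$, it displaces $b_j$,
who displaces $a_j$ from $g'_j$, who displaces $z$ from $g_j$. In the end $z$ goes
to $h_0$. Hence $\mu(a_j)=g_j$ if and only if $j\in S$, and the $2^s$ sets give
distinct matchings.

By averaging, we may fix all random choices so that the procedure succeeds for at
least $2^{s-1}$ sets. The output is then a function of the submissions of $z$, and
in $t$ rounds these have at most $(m^2+1)^{kt}$ possible values.
\qed
\end{proof}

\section{Allocations with enlarged quotas}
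\label{sec:enlarged}
In this section, $\sigma\geq 0$ is a real number and $x$ is an allocation that is
stable on some set $E$ of acceptable pairs, for the capacities $p_h=q_h+\sigma$.
The set $E$ need not contain $\mu$.

We call resident $r$ \emph{short} if $\mu$ assigns it to a hospital $h$ and
$x_r(\succeq h)<1$. The \emph{defect} of such a resident is
\[
\delta_r=\min\{1,\;p_h-x_h(\succeq r)\},
\]
and the other residents have defect 0. Let $\Delta=\Delta(x)=\sum_r\delta_r$. This
is a fractional count of the pairs of $\mu$ that block $x$. By stability,
$\delta_r=0$ whenever $(r,\mu(r))\in E$.

Let $y_h$ be the sum of $x_{jh}$ over the residents $j$ with $\mu(j)\succ_j h$. Let
$y_\bot$ be the total mass that $x$ leaves unmatched among the residents matched in
$\mu$. All the mass counted in these quantities belongs to short residents.

Let $A$ be the set of hospitals $h$ such that $\mu(h)$ contains a short resident of
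defect less than 1, and choose one such resident $r_h$ for each $h\in A$. Let $Z$
be the set of short residents $j$ with $\mu(j)\notin A$. Each of these has defect
1, so
\begin{equation}
\label{eq:AZ}
x_h(\succeq r_h)=q_h+\sigma-\delta_{r_h}\quad(h\in A),
\qquad
|Z|+\sum_{h\in A}\delta_{r_h}\leq\Delta .
\end{equation}
Informally, $A$ consists of the hospitals that $x$ fills too early. The first lemma
says that each of them costs $\sigma$ in defect.

\begin{lemma}
\label{lem:early}
$\sigma|A|+\sum_{h\notin A}y_h+y_\bot\leq\Delta$.
\end{lemma}
\begin{proof}
Let $J$ consist of $Z$ and the residents that $\mu$ assigns to $A$. Then
$|J|\leq q(A)+|Z|$, and $J$ contains all short residents.

Suppose that $h\in A$, $j\succeq_h r_h$ and $x_{jh}>0$. Since $r_h\in\mu(h)$, we
have $\mu_h(\succ j)<q_h$. By (\ref{eq:stable}), either $\mu(j)=h$ or $j$ is short.
In both cases $j\in J$.

Hence the masses counted by $x_h(\succeq r_h)$ for $h\in A$, by $y_h$ for
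$h\notin A$, and by $y_\bot$ are disjoint parts of the mass of $J$. This gives
\[
\sum_{h\in A}(q_h+\sigma-\delta_{r_h})+\sum_{h\notin A}y_h+y_\bot\leq q(A)+|Z|,
\]
and the lemma follows from (\ref{eq:AZ}).
\qed
\end{proof}

The second lemma concerns the hospitals that $x$ fills too late, as seen by one
resident.

\begin{lemma}
\label{lem:late}
Suppose that the disagreement is at most $w$. Fix a resident $r$ and let
$C=\{h\mid\mu_h(\succ r)=q_h\}$. Then
\[
\sum_{h\in C}\max\{0,\;q_h-x_h(\succ r)\}\leq 2\Delta+2w+\sigma d .
\]
\end{lemma}
\begin{proof}
Let $U=H\setminus C$. Let $X_C$ and $X_U$ be the sums of $x_h(\succ r)$ over $C$
and over $U$, and let $Y_U$ be the sum of $\mu_h(\succ r)$ over $U$. Note that if
$j$ is not inverted with $r$ and one hospital prefers $j$ to $r$, then all hospitals
do.

There are $q(C)+Y_U$ residents $j$ with $j\succ_{\mu(j)}r$. All but at most $w$ of
them are preferred to $r$ by every hospital, and their unmatched mass in $x$ is at
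most $y_\bot\leq\Delta$. Therefore
\begin{equation}
\label{eq:total}
X_C+X_U\geq q(C)+Y_U-w-\Delta .
\end{equation}

To bound $X_U$ from above, let $S$ be the set of pairs $(j,h)$ with $x_{jh}>0$ such
that either $h\in U$ and $j\succ_h r$, or $h\in A\cap C$ and $j\succeq_h r_h$. By
(\ref{eq:AZ}), the mass of $S$ is at least
\[
X_U+q(A\cap C)-\sum_{h\in A\cap C}\delta_{r_h}.
\]
Let $(j,h)\in S$. In both cases $\mu_h(\succ j)<q_h$, so $\mu(j)\succeq_j h$ by
(\ref{eq:stable}). In both cases $j\succ_h r$ as well, because a hospital in $C$
prefers all members of $\mu(h)$ to $r$.

If $j$ is not inverted with $r$, it follows that $j\succ_{\mu(j)}r$. At most $Y_U$
such residents have $\mu(j)\in U$, and at most $q(A\cap C)$ have
$\mu(j)\in A\cap C$. Any other has $\mu(j)\in C\setminus A$. Then $\mu(j)\neq h$,
so $j$ is short and belongs to $Z$.

Thus $S$ involves at most $w+Y_U+q(A\cap C)+|Z|$ residents, and this number bounds
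its mass. Using (\ref{eq:AZ}) again, we get $X_U\leq Y_U+w+\Delta$. Together with
(\ref{eq:total}), this yields
\[
\sum_{h\in C}(q_h-x_h(\succ r))\leq 2\Delta+2w .
\]
Each term of this sum is at least $-\sigma$. Moreover $|C|\leq d$, since $\mu$
assigns a resident to every hospital in $C$. The lemma follows.
\qed
\end{proof}

For $\theta>0$, we say that $h$ is \emph{$\theta$-vacant for $r$} in $x$ if
$x_h(\succ r)\leq q_h-\theta$. Note that this refers to the original quota. The two
lemmas combine as follows.

\begin{proposition}
\label{prop:vacant}
Suppose that the disagreement is at most $w$, and let $\theta>0$.
\begin{description}
\item[(1)] For each $r$, at most $(2\Delta+2w+\sigma d)/\theta$ hospitals are
$\theta$-vacant for $r$ and preferred by $r$ to its assignment in $\mu$.
\item[(2)] If $0<\sigma\leq\theta$, then all but at most $\Delta/\sigma$ hospitals
$h$ have the following property: the number of residents $r\in\mu(h)$ for which $h$
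is not $\theta$-vacant is less than $2\theta$.
\end{description}
\end{proposition}
\begin{proof}
A hospital counted in (1) lies in $C$ by (\ref{eq:stable}), and it contributes at
least $\theta$ to the sum in Lemma~\ref{lem:late}.

For (2), Lemma~\ref{lem:early} shows that at most $\Delta/\sigma$ hospitals lie in
$A$ or have $y_h>\theta$. Let $h$ be any other hospital and let $r$ be the $\ell$th
worst member of $\mu(h)$. By (\ref{eq:stable}), mass at $h$ above $r$ either belongs
to a member of $\mu(h)$ or is counted in $y_h$. Hence
$x_h(\succ r)\leq q_h-\ell+\theta$, and $h$ is $\theta$-vacant for $r$ whenever
$\ell\geq 2\theta$.
\qed
\end{proof}

\section{A procedure with short rounds}
\label{sec:procedure}
If $k+w>d$, then collecting the first $d$ entries of every list already meets the
bound of Theorem~\ref{thm:main}. So we assume $k+w\leq d$ and set
\[
L=\lceil\log_2N\rceil+2,\quad
M=\Bigl\lceil\sqrt{d/(k+w)}\,\Bigr\rceil,\quad
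T=32L^2M,
\]
\[
B=4w+32L,\quad K=\lfloor 2d/M\rfloor+8w+1 .
\]
From now on, $E$ is the set of pairs submitted so far. It is initially empty and
only grows. A pair of $\mu$ is \emph{missing} if it is not in $E$.

We first describe the procedure without regard to the limit of $k$ entries, and
divide it into rounds in Subsection~\ref{subsec:finalize}.

\subsection{Probing}
A \emph{probe} has a parameter $\sigma>0$, which is a multiple of $1/(4M)$. It uses
the capacities $p_h=q_h+\sigma$ and $Q=4M$. At its start, each resident gives the
weight $\gamma_h=1/m$ to each acceptable hospital $h$ that it has not submitted.
Then the following step is executed for $t=1,\ldots,T$.

\begin{enumerate}
\item The agency computes and stores $x^t=\DA(E,p)$. For each resident $r$, it also
computes $x'=\DA(E^{<r},p)$ and sends $r$ the numbers
\[
v_h=\min\{1,\;p_h-x'_h(\succ r)\},\qquad h\in H .
\]
\item Resident $r$ determines its \emph{candidates}. These are the acceptable
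hospitals $h$, not yet submitted, for which
\[
\sum_{g:\ (r,g)\in E,\ g\succ_r h}v_g<w+1 .
\]
\item For each candidate $h$, the resident makes an independent trial that succeeds
with probability $\min\{1,v_h\gamma_h\}$. On success it submits $h$. On failure it
multiplies $\gamma_h$ by $1+v_h$.
\end{enumerate}

A failed trial raises $\gamma_h$ by exactly its success probability. Hence, as long
as $h$ has not been submitted,
\begin{equation}
\label{eq:weight}
\gamma_h=1/m+(\mbox{sum of the success probabilities of the past trials on }h).
\end{equation}
In the next two lemmas, everything that happened before the probe is fixed.

\begin{lemma}
\label{lem:defect}
If $D$ pairs are missing at the start of a probe, then the expectation of
$\sum_{t=1}^T\Delta(x^t)$ is at most $DL$.
\end{lemma}
\begin{proof}
Suppose that $r$ has positive defect in $x=x^t$, and let $h=\mu(r)$. Then $r$ is
short and $(r,h)$ is missing at step $t$. We claim that $h$ is a candidate in this
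step and that $\delta_r\leq v_h$.

The inequality follows from the first part of Proposition~\ref{prop:prefix}. Let
$g\succ_r h$ be a submitted hospital. We have $x_r(\succeq g)<1$, so stability gives
$p_g-x_g(\succ r)=x_{rg}$. The sum of these numbers over all such $g$ is less
than 1. By Proposition~\ref{prop:prefix}, the sum of the corresponding $v_g$ is less
than $w+1$. This proves the claim.

It remains to show that, for a fixed pair $(r,h)$, the sum of $v_h$ over the trials
of $r$ on $h$ has expectation at most $L$. At most one trial succeeds, so the sum of
the success probabilities has expectation at most 1. By (\ref{eq:weight}), the final
value $\gamma$ of $\gamma_h$ has expectation at most 2. Since $1+v\geq 2^v$ for
$0\leq v\leq 1$, the sum of $v_h$ over the failed trials is at most
$\log_2(m\gamma)$. A successful trial adds at most 1. By Jensen's inequality, the
expected total is at most $\log_2(2m)+1\leq L$.
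\qed
\end{proof}

The agency computes $v$ from $E^{<r}$, and not from $E$, so that the messages to $r$
cannot react to the random choices of $r$. This is what keeps the submissions of
every single resident short.

\begin{lemma}
\label{lem:short}
For each resident $r$ and step $t$, the probability that $r$ submits $B$ or more
entries in step $t$ is at most $(m+1)e^{-6L}$.
\end{lemma}
\begin{proof}
Give each resident its own sequence of random numbers for the probe. By induction on
$j$, the messages to resident $j$ are determined by the random numbers of residents
$1,\ldots,j-1$. We fix the random numbers of residents $1,\ldots,r-1$. All messages
to $r$ are then fixed. Let $v$ be the one in step $t$, and put $\lambda=6L$.

Fix a nonempty prefix $\Pi$ of the true list of $r$. Consider the trials of $r$ on
hospitals in $\Pi$ before step $t$. Let $X$ be the sum of $v_h$ over the successful
ones. Let $Y$ be the sum of $v_h\pi$ over all of them, where $\pi$ is the success
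probability of the trial.

Given the past, a trial on $h$ multiplies $e^{-X}$ by a factor whose expectation is
\[
1-\pi(1-e^{-v_h})\leq e^{-\pi v_h/2}.
\]
Hence $e^{Y/2-X}$ has expectation at most 1, and $Y\leq 2X+2\lambda$ except with
probability $e^{-\lambda}$. This inequality therefore holds for all prefixes
together, except with probability $me^{-\lambda}$.

Suppose it does, and suppose that $r$ has a candidate in step $t$. Let $\Pi$ be the
prefix that ends with the least preferred candidate. Each hospital counted in $X$ has
been submitted and precedes this candidate, so $X<w+1$. By (\ref{eq:weight}), the sum
of $v_h\gamma_h$ over the candidates is at most
\[
1+Y\leq 2w+3+2\lambda .
\]
Denote the right-hand side by $\Lambda$. Given the past, the trials in step $t$ are
independent, so the number $S$ of successes satisfies
$\mathbb{E}[e^S]\leq e^{(e-1)\Lambda}\leq e^{2\Lambda}$. Thus
$S<2\Lambda+\lambda=4w+6+30L$ except with probability $e^{-\lambda}$. As $L\geq 3$,
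this bound is at most $B$.
\qed
\end{proof}

\subsection{Collecting the missing pairs}
A \emph{phase} consists of the following.
\begin{enumerate}
\item The agency draws $i$ uniformly from $\{0,\ldots,L-1\}$ and sets
$\theta=2^{i-2}$ and $\sigma=\theta/M$.
\item A probe with parameter $\sigma$ is executed.
\item The agency draws $\tau$ uniformly from $\{1,\ldots,T\}$ and tells each resident
which hospitals are $\theta$-vacant for it in $x^\tau$. The resident takes the best
$K$ acceptable ones, or all of them if there are fewer, and submits those that are
new.
\end{enumerate}
The number $2^i$ is a guess of how many pairs are missing at a typical hospital. It
is this guess that makes the bound independent of the sizes of the quotas.

\begin{lemma}
\label{lem:phase}
If $D$ pairs are missing before a phase, then the expected number missing after it is
at most $(1-1/(16L^2))D$.
\end{lemma}
\begin{proof}
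We may assume $D>0$. Let $u_h$ be the number of missing pairs at $h$ before the
phase, and let $H_i=\{h\mid 2^i\leq u_h<2^{i+1}\}$. For some $i<L$, the hospitals in
$H_i$ account for at least $D/L$ missing pairs. The agency draws this $i$ with
probability $1/L$; suppose it does. Then
\[
D\leq 8L\theta|H_i|\quad\mbox{and}\quad|H_i|\leq d .
\]
By Lemma~\ref{lem:defect} and Markov's inequality, with probability at least $1/2$
we have
\[
\Delta(x^\tau)\leq\frac{2DL}{T}\leq\frac{\sigma|H_i|}{2}.
\]
Suppose that this holds too. Since $\theta\geq 1/4$,
Proposition~\ref{prop:vacant}(1) shows that a resident $r$ prefers at most
$2d/M+8w<K$ of its $\theta$-vacant hospitals to $\mu(r)$. So $(r,\mu(r))$ is in $E$
after the phase whenever $\mu(r)$ is $\theta$-vacant for $r$.

By Proposition~\ref{prop:vacant}(2), at least half of the hospitals in $H_i$ are
therefore left with fewer than $2\theta$ missing pairs. Each of them had at least
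$4\theta$ before. The number of missing pairs thus drops by at least
$\theta|H_i|\geq D/(8L)$, and this happens with probability at least $1/(2L)$.
\qed
\end{proof}

\subsection{Finalizing the matches}
\label{subsec:finalize}
Even when no pair is missing, DA on $E$ need not return $\mu$, because a pair outside
$\mu$ may be needed to set off a cycle of rejections, as in Section~\ref{sec:lower}.
The following \emph{closing step} takes care of such pairs.

The agency computes the matching $\nu=\DA(E,q)$ and sends each resident $r$ the set
$F_r=\{h\mid\nu_h(\succ r)<q_h\}$. The resident takes its best $2w+1$ acceptable
hospitals in $F_r$ and submits those that are new. The agency then computes
$\mu'=\DA(E',q)$, where $E'$ is the set of all submitted pairs $(r,h)$ with
$h\in F_r$.

\begin{lemma}
\label{lem:closing}
If no pair is missing before the closing step, then $\mu'=\mu$.
\end{lemma}
\begin{proof}
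The matching $\mu$ is stable on $E$. By Proposition~\ref{prop:standard}, no resident
is short in $\nu$, so $\Delta(\nu)=0$. Apply Proposition~\ref{prop:vacant}(1) with
$\sigma=0$ and $\theta=1$. It shows that $r$ prefers at most $2w$ members of $F_r$ to
its assignment in $\mu$. All of these pairs are therefore in $E'$.

Next, let $h=\mu(r)$. Every $j\in\nu(h)$ with $j\succ_h r$ has $\mu(j)\succeq_j h$ by
(\ref{eq:stable}), and then $\mu(j)=h$ because $j$ is not short. Hence
$\nu_h(\succ r)<q_h$, that is, $h\in F_r$. So $\mu$ is contained in $E'$ and is stable
on $E'$. By Proposition~\ref{prop:standard}, every resident likes $\mu'$ at least as
much as $\mu$, and the matchings $\nu$, $\mu$ and $\mu'$ give each hospital the same
number of residents.

It now suffices to show that $\mu'$ is stable for the true lists. Suppose that $r$
prefers $h$ to its assignment in $\mu'$, and hence to its assignment in $\mu$. If
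$h\in F_r$, then $(r,h)\in E'$, so this pair does not block $\mu'$. Otherwise
$\nu_h(\succ r)=q_h$, so $h$ is full in $\nu$ and therefore in $\mu'$. Each
$j\in\mu'(h)$ has $h\in F_j$, which means $\nu_h(\succ j)<q_h$. This forces
$j\succ_h r$, so again $(r,h)$ does not block $\mu'$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The procedure executes $32L^3$ phases and then the closing step. Each step of a probe
is given $\lceil B/k\rceil$ rounds. The last part of each phase, and the closing
step, are given $\lceil K/k\rceil$ rounds each.

In one further round, the agency announces $\mu'$, and any resident that forms a
blocking pair names the hospital concerned. If nobody does, the output is $\mu'$. If
somebody does, or if a resident ever reaches $B$ entries in a step of a probe, the
agency instead collects the first $d$ entries of every list and runs DA. The output
is stable in either case, and all computations take polynomial time.

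To bound the probability of failure, consider the process without the limit on
entries. It coincides with the actual one until some resident reaches $B$ entries in
a step. There are $2^{10}L^5M$ steps of probes, and $M\leq m$. By
Lemma~\ref{lem:short}, the probability that the limit is ever reached is at most
\[
2^{10}L^5\,mn(m+1)\,e^{-6L}\leq\frac{1}{2N},
\]
where we used $mn(m+1)\leq N^3$, $N\leq 2^{L-2}$, $8L^5\leq 2^{4L}$ and $2^8<e^6$.
By Lemma~\ref{lem:phase}, the probability that a pair is missing after all phases is
at most $ne^{-2L}\leq 1/(2N)$. Outside these two events, Lemma~\ref{lem:closing}
gives $\mu'=\mu$ and the procedure outputs it.

Finally, put $\rho=\sqrt{d(k+w)}/k\geq 1$. We have $M\leq 2\sqrt{d/(k+w)}$ and
$\lceil B/k\rceil=O(L(k+w)/k)$, so a probe takes $O(L^3\rho)$ rounds. Also
$\lceil K/k\rceil=O(\rho)$. The total is $O(L^6\rho)$. Collecting the first $d$
entries takes at most $d$ rounds and is needed with probability at most $1/N$, so it
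adds at most 1 to the expectation.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:prefix}]
For $w=0$, the instance formed by the first $s$ residents has a unique stable
matching, which is the restriction of $\mu$. Solve these instances in turn for
$s=1,2,4,\ldots$ while $s<d$, and then solve the whole instance. Use
Theorem~\ref{thm:main} each time, or a single round if $k$ exceeds the number of
residents or of hospitals. Every output is stable, hence correct, and can be
finalized at once. Resident $r$ is covered by the time the smaller side of the
current instance has size $\min\{2r,d\}$. Summing a geometric series gives the bound.
\qed
\end{proof}

\section{Future work}
\label{sec:future}
For $k=1$ and $w\leq m$, and ignoring logarithmic factors, our bounds place the
worst-case number of rounds between $w$ and $\sqrt{m(w+1)}$. They meet only when $w$
is nearly linear in $m$. In particular, we have not shown that the exponent $1/2$ is
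optimal for a common ranking. The factor $\sqrt{w+1}$ comes from the margin in the
definition of candidates, and a finer analysis might lead to $\sqrt m+w$.

Theorem~\ref{thm:lower} relies on resident-optimality. It does not rule out finding
some stable matching in sublinearly many rounds when the hospitals disagree widely.
For practical use, it would be important to reduce the logarithmic factors and to
replace the weights kept by the residents with simpler questions.

\end{document}
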